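# Stale Anchors Accelerate Non-convex Federated Learning with Partial Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAMD (Wu et al., 2023) steers training by a *bullseye*, the average of gradients that anchor clients computed at earlier models. With $A$ of $M$ clients per round, these gradients are about $M/A$ rounds old, and the known bound of $O(M/(A\epsilon))$ rounds pays for that age in full. We ask at which point the bullseye *is* an accurate gradient. When Hessians are $\rho$-Lipschitz, the answer is the centroid of the earlier models. Seen from that point, the age of the cache acts as momentum, and the local steps of the miner clients act as a preconditioner. Changing only two scalar gains and the reported point improves the leading factor from $M/A$ to $\sqrt M/A+A/M$. If client Hessians are $\delta$-similar and the miners alternate the sign of their learning rate, a large population reaches $\|\nabla F\|^2\le\epsilon$ in $O(\delta^{1/2}\rho^{1/4}\epsilon^{-7/8})$ rounds, plus a start-up term, using only an $O(\epsilon^{1/8})$ fraction of the clients per round. The best previous bound we know under partial participation is of order $\delta/\epsilon$.

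## 1 Introduction

In federated learning, a server trains a model on data held by $M$ clients and can usually reach only $A\ll M$ of them in a round. Since the clients' data differ, the server needs a substitute for those who are absent. FedAMD (Wu et al., 2023) keeps the latest gradient of every client. Some participants, the anchors, refresh this cache. The others, the miners, take local steps guided by its average, the bullseye.

The bullseye can be far from the gradient at the current model. Wu et al. control this error with a step size proportional to $A/M$. Other methods remove the error by having clients evaluate two models, which lowers the factor $M/A$ to $1+\sqrt M/A$ (Tyurin & Richtárik, 2022; Oko et al., 2022). In all these bounds staleness is a cost, and full participation is fastest.

One experiment of Wu et al. suggests otherwise. In their Table 2, the sequential variant reaches the target accuracy in 213 rounds with 20 clients, 190 rounds with 40, and 269 rounds with all 100. This leads to our question:

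> *At which point is the bullseye an accurate gradient, and how fast does that point converge?*

| Method | Partial clients | Lipschitz Hessian | Rounds |
|---|---|---|---|
| FedAMD (Wu et al., 2023) | ✓ | no | $\frac{LM}{A\epsilon}$ |
| DASHA-PP (Tyurin & Richtárik, 2022) | ✓ | no | $(1+\frac{\sqrt M}{A})\frac L\epsilon$ |
| Oko et al. (2022) | ✓ | no | $(1+\frac{\sqrt M}{A})\frac\delta\epsilon$, up to logarithms |
| BVR-L-SGD (Murata & Suzuki, 2021) | ✗ | no | $\frac\delta\epsilon$ |
| Li & Lin (2022) | ✗ | yes | $L^{1/2}\rho^{1/4}\epsilon^{-7/8}$ |
| Adil et al. (2025), using Hessian matrices | ✗ | yes | $\delta^{1/2}\rho^{1/4}\epsilon^{-7/8}$, up to logarithms |
| **Corollary 4.6**, for $M\ge\frac{\delta^2}{\rho\sqrt\epsilon}$ | ✓ | yes | $\delta^{1/2}\rho^{1/4}\epsilon^{-7/8}$ |

*Table 1. Rounds to reach $\|\nabla F\|^2\le\epsilon$ with exact gradients and enough local computation. The initial gap and start-up terms are omitted. For centralized methods, a full gradient counts as one round.*

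**Contributions.**

- **Algorithmically**, we give FedAMD-C, which keeps the anchors, the cache and the miners' recursion of FedAMD, and reports a corrected centroid. It has no momentum parameter, restart or negative-curvature search.
- **Theoretically**, we bound its rounds for every $A$ (Theorem 4.4). The smoothness term of the bound is *multiplied* by $A/M$. For large populations, the best $A$ gives a polynomial improvement over the partial-participation bounds in Table 1. It attains the best full-participation rate without the logarithmic factors.

## 2 Related Work

**Cached Gradients.** With one local step, sequential FedAMD is minibatch SAG (Schmidt et al., 2017), as is MIFA under uniform sampling (Gu et al., 2021). A recent non-convex analysis of SAG gives $\tilde O(M/\epsilon)$ iterations (Zhu et al., 2026). Its unbiased relative SAGA needs $O(M^{2/3}/\epsilon)$ (Reddi et al., 2016). Schmidt et al. note the resemblance between SAG and momentum, and Mitliagkas et al. (2016) show that geometric delays produce momentum in expectation.

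**Non-convex Acceleration.** With a Lipschitz Hessian, $\tilde O(\epsilon^{-7/8})$ full gradients suffice (Carmon et al., 2017), and Li & Lin (2022) removed the logarithm. Shyam & Bullins (2026) discuss a recent matching lower bound. Adil et al. (2025) replace $L$ by the error of an approximate Hessian. Finite sums are treated by Agarwal et al. (2017) and Zhou (2026).

**Borrowed Ideas.** Comparing an average of gradients with the gradient at an average is standard here (Li & Lin, 2022; Cutkosky et al., 2023). The two inequalities in Lemma A.1 appear in Marumo & Takeda (2024). The closest analysis is that of Okamura et al. (2024), who average the trajectory of the heavy-ball differential equation. Our learning rate is a scalar variant of AdaMax (Kingma & Ba, 2015). Local computation serves as a preconditioner in DANE (Shamir et al., 2014), and steps of alternating sign appear in Shugart & Altschuler (2025).

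## 3 FedAMD-C

**Problem Formulation.** We minimize $F=\frac1M\sum_{m}F_m$ over $\mathbb R^d$, starting from $x_0$ with $F(x_0)-\inf F\le\Delta$. Each round reaches an independent, uniformly random set of $A$ clients. Put
$$q=A/M,\qquad \beta=1-q,\qquad \alpha=1-q/4 .$$
A *sweep* at $x$ repeats rounds until every client has returned one fresh batch gradient at $x$. It takes $O(q^{-1}\log 2M)$ rounds in expectation.

**Algorithm Description.** Anchor rounds and miner rounds alternate, as in the sequential setting of FedAMD with period two.

> **Algorithm 1: FedAMD-C**
>
> 1. Fill the caches $v^{(m)}$ by a sweep at $x_0$. Set $\bar x_0=x_0$.
> 2. For $t=0,\dots,T$:
>    - *Anchor round* (if $t\ge1$). Each sampled client replaces $v^{(m)}$ by a gradient at $x_t$ from a batch of size $b$. Set $\bar x_t=\beta\bar x_{t-1}+qx_t$.
>    - Form the bullseye $g_t=\frac1M\sum_m v^{(m)}$.
>    - *Miner round.* Each sampled client runs (1) on $(x_t,g_t)$. Let $u_t$ be the average of the replies $u^{(m)}$.
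>    - Update the model by (2).
> 3. Draw $t^*$ uniformly from $\{1,\dots,T\}$. Sweep at $\bar x=\bar x_{t^*}$, and let $\hat g$ be the average gradient.
> 4. One client $m$ runs (1) on $(\bar x,\hat g)$. Output $\bar x-y^{(m)}$.

**Anchor group.** The anchors work exactly as in FedAMD. The centroid $\bar x_t$ weights each earlier model by the expected fraction of caches computed there.

**Miner group.** Fix a mode $s\in\{1,2\}$, an integer $K\ge1$ and scalars $\Lambda,\tau>0$. On input $(x,g)$, miner $m$ starts from $z_0=x$ and $\gamma_0=\tau g/\|g\|$. For $0\le k<sK$ it runs FedAMD's recursion
$$z_{k+1}=z_k-\eta_k\gamma_k,\qquad \gamma_{k+1}=\gamma_k+\nabla F_m(z_{k+1})-\nabla F_m(z_k).\tag{1}$$
Here $\eta_k=1/(K\Lambda)$ if $s=1$, and $\eta_k=(-1)^k/(\sqrt K\Lambda)$ if $s=2$. Its results are
$$u^{(m)}=\frac{\|g\|}{\tau K}\sum_{k<K}\gamma_{sk},\qquad y^{(m)}=\frac{\|g\|}{\tau}(z_0-z_{sK}).$$
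Both are zero if $g=0$.

**Server.** With the middle entry of the maximum omitted at $t=0$, the server sets
$$a_t=\max\Big\{\lambda,\ \alpha a_{t-1},\ \sqrt{\langle g_t,u_t\rangle}\Big\},\qquad x_{t+1}=x_t-\frac{h}{a_t}u_t .\tag{2}$$

**Relation to FedAMD.** For $s=1$, the reply $u^{(m)}$ is a multiple of FedAMD's message $z_0-z_K$. The training loop is then FedAMD with a rescaled bullseye and an adaptive global learning rate. For $K=1$ we have $u_t=g_t$, so the model moves straight along the bullseye.

## 4 Theoretical Analysis

Write $H_m=\nabla^2F_m$ and $H=\nabla^2F$.

**Assumption 4.1 (Smoothness).** $\|H_m(x)\|\le L$ and $\|H_m(x)-H_m(x')\|\le\rho\|x-x'\|$ for all $m,x,x'$.

**Assumption 4.2 (Curvature).** $\|H_m(x)-H(x)\|\le\delta\le2L$ and $H(x)\succeq-\ell I$ for all $m,x$, where $0\le\ell\le L$.

**Assumption 4.3 (Noise).** A fresh batch of size $b$ gives an unbiased gradient with variance at most $\sigma^2/b$. The gradient differences in (1) are exact.

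**Remark.** Assumption 4.2 always holds with $\delta=2L$ and $\ell=L$. We need no bound on the dissimilarity of gradients. Exact differences correspond to $L_\sigma=0$ in Wu et al. For $K=1$ they are unnecessary, since the proof shows that one can output $\bar x$ itself.

### 4.1 Arbitrary Participation

Let $c>0$ be a small absolute constant, and define
$$\Lambda_0=\begin{cases}\delta+\ell+L/K,&s=1,\\ \delta+L/\sqrt K,&s=2,\end{cases}\qquad \delta_*=\begin{cases}\delta,&A\ge\sqrt M/c,\\ 2L,&\text{otherwise,}\end{cases}$$
$$\Gamma=\frac AM\Lambda_0+\frac{\sqrt M}{A}\delta_*+\frac MA\rho^{1/2}\epsilon^{1/4}.\tag{3}$$

**Theorem 4.4.** *Suppose that Assumptions 4.1–4.3 hold. Let*
$$\lambda=c\sqrt\epsilon,\qquad h=\frac{c^2\lambda}{\Gamma},\qquad \Lambda=\frac{\Gamma}{cq},\qquad b\ge\frac{\sigma^2}{M\lambda^2},\qquad \tau\le\frac{cqL^2}{32\rho K^4},$$
*and $T=\big\lceil\frac{\Delta}{h\lambda}+\frac{\lambda+\|\nabla F(x_0)\|}{q\lambda}\big\rceil$. With probability at least $9/10$, the output of Algorithm 1 satisfies $\|\nabla F\|^2\le\epsilon$. The expected number of rounds, including both sweeps, is*
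$$O\Big(\frac{\Gamma\Delta}{\epsilon}+T_0\Big),\qquad T_0=\frac MA\Big(\frac{\|\nabla F(x_0)\|}{\sqrt\epsilon}+\log 2M\Big).$$

The proofs are in Appendix C.

**Corollary 4.5.** *For every $A$, $K$ and $s$, and with no similarity between clients, the number of rounds is*
$$O\Big(\Big(\frac AM+\frac{\sqrt M}A\Big)\frac{L\Delta}{\epsilon}+\frac MA\cdot\frac{\rho^{1/2}\Delta}{\epsilon^{3/4}}+T_0\Big).$$

**Comparison with FedAMD.** The batch size has the same order as in Wu et al. For $A\le M^{3/4}$, the coefficient of $1/\epsilon$ is smaller than theirs by a factor of order $\sqrt M$. At $A=M^{3/4}$ it is $O(L\Delta M^{-1/4})$, below that of gradient descent with all clients.

**Discussion on the order of anchors and miners.** Wu et al. obtain the same rate for their sequential and constant probability settings, but only the former tolerates long steps. Take $K=1$, identical clients $F_m(x)=Lx^2/2$ and a fixed step $\eta$. In the sequential setting, the means of $(x_t,g_t)$ follow a linear map with determinant $\beta$ and trace $1+\beta-q\eta L$. This map is stable for $0<\eta L<2(1+\beta)M/A$. With a constant anchor probability $p$, the miners see the bullseye before it is refreshed. The determinant becomes $1+qp(\eta'L-1)$, where $\eta'=(1-p^A)\eta$ is the mean step, so stability forces $\eta'L\le1$.

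### 4.2 Tuned Participation

**Corollary 4.6.** *Let $s=2$, $K\ge(L/\delta)^2$, $M\ge c^{-4}$ and $\rho^{1/2}\epsilon^{1/4}\le\delta$. Choose*
$$A=\big\lceil M\max\{M^{-1/4},\ \delta^{-1/2}\rho^{1/4}\epsilon^{1/8}\}\big\rceil .$$
*Then the number of rounds is*
$$O\Big(\frac{\delta\Delta}{M^{1/4}\epsilon}+\frac{\delta^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/8}}+T_0\Big).$$
*The second term dominates the first when $M\ge\delta^2/(\rho\sqrt\epsilon)$.*

With the other problem constants fixed, $T_0=O(\epsilon^{-5/8}+\epsilon^{-1/8}\log M)$. Taking $\delta=2L$ allows $K=1$, so the exponent $7/8$ comes from the cache alone. The miners replace $L$ by $\delta$.

**Comparison with the state of the art.** Let $M\ge\delta^2/(\rho\sqrt\epsilon)$ and take this $A$. The partial-participation bounds in Table 1 are then of order at least $\delta\Delta/\epsilon$. The same is true of the accelerated full-gradient methods, because collecting one gradient takes at least $M/A$ rounds. Our leading term is smaller by a factor of order $M/A=\Theta(\epsilon^{-1/8})$.

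Apart from start-up, the anchors use $O((M+\sigma^2/\epsilon)\rho^{1/2}\Delta\epsilon^{-3/4})$ samples, whereas the bound for FedAMD contains $\sigma^2L\Delta/\epsilon^2$. We do not claim fewer total client contacts than the best sequential finite-sum methods.

## 5 Conclusions

The bullseye of FedAMD approximates the gradient at the centroid of earlier models. Reporting a point near that centroid turns the age of the cache into acceleration, with the participation rate as the friction. We have not treated noisy gradient differences for $K>1$, and we prove no lower bound on the participation needed for the accelerated rate.

## A Useful Lemmas

In the appendices, $O(\cdot)$ hides absolute constants that **do not depend on $c$**, and $c$ is chosen last. We write $\|v\|_P^2=\langle v,Pv\rangle$. The relation $P\asymp P'$ means that each matrix is at most an absolute constant times the other.

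**Lemma A.1.** *For all $x,x'$,*
$$\big|F(x')-F(x)-\tfrac12\langle\nabla F(x)+\nabla F(x'),x'-x\rangle\big|\le\tfrac{\rho}{12}\|x'-x\|^3 .$$
*For every convex combination $\bar x=\sum_j\pi_jx_j$ and every $x$,*
$$\Big\|\sum_j\pi_j\nabla F(x_j)-\nabla F(\bar x)\Big\|\le\frac\rho2\sum_j\pi_j\|x_j-x\|^2 .$$

*Proof.* With $f(r)=F(x+r(x'-x))$, the first left side equals $|\int_0^1(\frac12-r)(f''(r)-f''(\frac12))\,dr|$, and $f''$ is $\rho\|x'-x\|^3$-Lipschitz. For the second inequality, expand each gradient around $\bar x$. The linear terms cancel, and $\bar x$ minimizes the right side over $x$. ∎

Call a symmetric matrix $X$ *admissible* if $-\frac12I\preceq X^s\preceq KI$. For such $X$ define
$$B[X]=I+X^s,\qquad R[X]=I-X^s/K,\qquad P[X]=\frac1K\sum_{k<K}R[X]^k .$$

**Lemma A.2.** *Let $X,X'$ be admissible, with associated matrices $B,R,P$ and $B',R',P'$.*

1. *$\frac12B^{-1}\preceq P\preceq2B^{-1}$, $\ \frac1{4K}I\preceq P\preceq2I$, $\ 0\preceq R^K\preceq2P$, and $-B\preceq X\preceq B$.*
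2. *If $\|X'-X\|\le1$, then $B'\preceq3B$.*
3. *$\|B'^{1/2}(P'-P)B^{1/2}\|\le32\|X'-X\|$.*

*Proof.* (1) Let $n$ be an eigenvalue of $X^s$, and let $\varphi$ and $r$ be the corresponding eigenvalues of $P$ and $R^K$. If $-\frac12\le n\le0$, both lie in $[1,e^{1/2}]$. If $n\ge0$, then $0\le r\le\varphi\le1$ and $(1+n)\varphi=\varphi+1-r\in[1,2]$. This gives the first three claims. The last is immediate on eigenvalues.

(2) For $s=1$ use $I\preceq2B$. For $s=2$ use $\|X'v\|^2\le2\|Xv\|^2+2\|v\|^2$.

(3) We may assume $K\ge2$. The matrix $E=B'^{-1/2}(X'^s-X^s)B^{-1/2}$ has norm at most $2\|X'-X\|$. For $s=1$ this follows from $B,B'\succeq\frac12I$, and for $s=2$ from $X'^2-X^2=X'(X'-X)+(X'-X)X$. Telescoping each $R'^k-R^k$ gives
$$B'^{1/2}(P'-P)B^{1/2}=-\sum_{i,j\ge0,\ i+j\le K-2}\frac{B'R'^i}{K}\,E\,\frac{BR^j}{K}.$$
Every partial sum of the matrices $BR^j/K$ lies between $0$ and $BP\preceq2I$. Put $J=\lfloor K/2\rfloor\ge K/3$. For $J\le j\le K$ we have $\|BR^j\|\le3$, because $(1+n)e^{-n/3}\le3$ for $n\ge0$ and negative $n$ gives at most $e^{1/2}$. The same bounds hold with primes.

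The index set is the disjoint union of the square $i,j<J$, the part $i\ge J$ and the part $j\ge J$. These contribute at most $4\|E\|$, $6\|E\|$ and $6\|E\|$. ∎

## B Preliminary for FedAMD-C

The parameters of Theorem 4.4 satisfy
$$\Lambda\ge\frac{\Lambda_0}c,\qquad q\Lambda h=c\lambda,\qquad \rho h^2\le q^2\lambda,\qquad \frac{\rho h}{\Lambda}\le cq^3,\qquad \rho\lambda\le\Lambda^2,\tag{4}$$
$$\delta_*h\le q\lambda\sqrt M,\qquad \frac{\delta}{\Lambda\sqrt A}\le cq^{3/2},\qquad \frac{\sigma^2}{b}\le M\lambda^2 .\tag{5}$$
In particular, $H_m(x)/\Lambda$ and $H(x)/\Lambda$ are admissible. Define $P_m(x)=P[H_m(x)/\Lambda]$ and $P(x)=\frac1M\sum_mP_m(x)$.

### B.1 The Miner Group

**Lemma B.1.** *Let $P=P(x)$ and $\rho\|x'-x\|\le\Lambda$.*

1. *$\|H(x')v\|_P=O(\Lambda)\|v\|_{P^{-1}}$ for all $v$.*
2. *$\|(P(x')-P)v\|_{P^{-1}}=O(\rho\|x'-x\|/\Lambda)\|v\|_P$ for all $v$.*
3. *The average reply $u$ of a miner round on $(x,g)$ satisfies $\|u-Pg\|_{P^{-1}}\le e\|g\|_P$, for a random $e\ge0$ with $e=O(c)$ surely and $\mathbb Ee=O(cq)$.*
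4. *$\Lambda\|y^{(m)}\|+\|g-H_m(x)y^{(m)}\|=O(\|g\|_P)$ for every $m$.*

*Proof.* Lemma A.2(1,2) shows that $P$, $P_m(x)$, $P_m(x')$ and $B[H(x')/\Lambda]^{-1}$ are all equivalent under $\asymp$. Claim 1 then follows from $-B\preceq X\preceq B$. Claim 2 follows by averaging Lemma A.2(3) over clients.

Next we linearize (1). Write $H_m=H_m(x)$. Then
$$\gamma_k=\gamma_0+H_m(z_k-x)+\mathrm{rem}_k,\qquad \|\mathrm{rem}_k\|\le\tfrac\rho2\|z_k-x\|^2,$$
$$z_{k+1}-x=(I-\eta_kH_m)(z_k-x)-\eta_k(\gamma_0+\mathrm{rem}_k).$$
We have $|\eta_k|\le1/\max\{L,\Lambda\}$. Every product of consecutive factors $I-\eta_kH_m$ has norm at most $2$. For $s=1$ each factor has norm at most $1+1/(2K)$. For $s=2$ adjacent factors multiply to a contraction, leaving at most one unpaired factor.

Put $\nu=cq/K^2$. By induction and the bound on $\tau$, we have $\|z_k-x\|\le8K\tau/L$ and $\|\mathrm{rem}_k\|\le\nu\tau$. Deleting the remainders therefore changes $z_k$ by at most $4K\nu\tau/\max\{L,\Lambda\}$ and $\gamma_k$ by at most $5K\nu\tau$. Without remainders, $\gamma_{sk}=R[X]^k\gamma_0$ for $X=H_m/\Lambda$. Hence
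$$\|u^{(m)}-P_mg\|\le5K\nu\|g\|,\qquad \Big\|y^{(m)}-\frac{X^{s-1}P_mg}{\Lambda}\Big\|\le\frac{4K\nu\|g\|}{\max\{L,\Lambda\}}.\tag{6}$$

Since $P\succeq I/(4K)$, the first error is at most $20cq\|g\|_P$ in the norm $\|\cdot\|_{P^{-1}}$. By Lemma A.2(3), the vectors $(P_m-P)g$ have size $O(\delta/\Lambda)\|g\|_P$ in that norm. They average to zero over all clients, so their sample average has root mean square $O(\delta/(\Lambda\sqrt A))\|g\|_P$. Now (4) and (5) give Claim 3.

Finally, $g-H_mX^{s-1}P_mg/\Lambda=R[X]^Kg$. By Lemma A.2(1), both this vector and $X^{s-1}P_mg$ have norm $O(\|g\|_P)$. Together with (6), this proves Claim 4. ∎

Write $\nabla_t=\nabla F(x_t)$, $P_t=P(x_t)$ and $\|\cdot\|_t=\|\cdot\|_{P_t}$, and let $\|\cdot\|_{t,*}$ be the dual norm. Put
$$w_t=g_t/a_t,\qquad d_t=u_t/a_t .$$
Let $e_t$ be the error in Lemma B.1(3) at iteration $t$. Its mean is $O(cq)$ conditionally on everything before that miner round. Since $\langle g_t,u_t\rangle$ is within a factor $1\pm e_t$ of $\|g_t\|_t^2$, update (2) is well defined and
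$$\|w_t\|_t,\ \|d_t\|_{t,*}\le1+O(c),\qquad \|x_{t+1}-x_t\|=h\|d_t\|\le2h .\tag{7}$$
Lemma B.1(1,2) and (4) now give
$$(1-O(cq))P_t\preceq P_{t+1}\preceq(1+O(cq))P_t,\qquad q\|\nabla_{t+1}-\nabla_t\|_t=O(c\lambda).\tag{8}$$

For $t\ge1$ let $r_t=a_t-\alpha a_{t-1}\ge0$, and let $S=\sum_{t=1}^Tr_t$. Telescoping yields
$$q\sum_{t=0}^Ta_t\le4(S+a_0).\tag{9}$$
Our main task is to bound $\mathbb ES$.

### B.2 The Anchor Group

Extend $x_t$, $g_t$ and $a_t$ to $t<0$ by their values at $t=0$. Define $\xi_t$ by
$$g_t=\beta g_{t-1}+q\nabla_t+\xi_t .\tag{10}$$
Let $\mathcal F_{t-1}$ be the history through iteration $t-1$, which determines $x_t$. Each client is an anchor with probability $q$, so $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$ for $t\ge1$.

We measure noise by $Q_t(v)=\|v\|_t^2/a_{t-1}$ and put $V_t=\mathbb EQ_t(\xi_t)$. For $t\le0$ we have $\xi_t=q(g_0-\nabla_0)$, so $V_t\le2q^2\lambda$. By (2) and (8), there is a deterministic $\theta=(1+O(cq))/\alpha$ with
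$$Q_{t+1}\le\theta Q_t,\qquad \theta\le2,\qquad \theta\beta\le1-q/2 .\tag{11}$$
All expectations below are finite, by (7) and Assumption 4.3.

**Lemma B.2.** $\ \sum_{t=1}^TV_t\le O(q\lambda T)+O(c)\,\mathbb E[S+a_0]$.

*Proof.* Let $G=F$ if $A\ge\sqrt M/c$, and $G=0$ otherwise. Then $D_m=\nabla F_m-\nabla G$ is $\delta_*$-Lipschitz. Just before anchor round $t$, write $v^{(m)}=\nabla F_m(\phi^m_t)+\chi^m_t$, where $\phi_t^m$ is the model at the last refresh and $\chi_t^m$ is the batch error. We have
$$\nabla F_m(x_t)-v^{(m)}=\nabla G(x_t)-\nabla G(\phi_t^m)+\big(D_m(x_t)-D_m(\phi_t^m)\big)-\chi_t^m .$$
The first term is common to all clients and adds no sampling variance. The age of a cache is dominated by a geometric variable with parameter $q$, so (7) gives $\mathbb E\|x_t-\phi_t^m\|^2\le8h^2/q^2$. Also $\mathbb E\|\chi_t^m\|^2\le\sigma^2/b$, because client sampling is independent of the batches.

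A sum of $A$ samples without replacement has variance at most $A$ times the population variance. Adding the fresh batch noise and using $Q_t(v)\le2\|v\|^2/\lambda$ and (5), we obtain
$$V_t\le O(q\lambda)+O(q/M)\,U_t,\qquad U_t=\frac1M\sum_m\mathbb EQ_t(\nabla G(\phi_t^m)).\tag{12}$$
This proves the lemma if $G=0$.

Let $G=F$. Since $Q_t$ is determined by $\mathcal F_{t-1}$, (11) gives
$$U_{t+1}\le(1-q/2)U_t+2q\,\mathbb EQ_t(\nabla_t).$$
Equation (10) at time $t-1$, with (7) and (8), shows that $q\|\nabla_{t-1}\|_t$ and $q\|\nabla_t\|_t$ are $O(a_{t-1}+\|\xi_{t-1}\|_{t-1})$. Thus $q^2\mathbb EQ_t(\nabla_t)=O(\mathbb Ea_{t-1}+V_{t-1})$ and $q^2U_1=O(\mathbb Ea_0+V_0)$. Summing the recursion,
$$\frac qM\sum_{t=1}^TU_t=O\Big(\frac1{Mq^2}\Big)\Big(\mathbb Ea_0+V_0+q\sum_{t=0}^{T}(\mathbb Ea_t+V_t)\Big).$$
Here $1/(Mq^2)=M/A^2\le c^2$. Insert this into (12), apply (9), and absorb the multiple of $\sum_tV_t$ into the left side. ∎

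## C Proofs for Non-convex Objectives

### C.1 Preliminary

The normalizer $a_t$ can jump upward. We first show that, up to noise, it does so only when consecutive directions are aligned. Put $\psi_t=\langle w_{t-1},d_t\rangle$, so that $|\psi_t|\le2$ by (7) and (8).

**Lemma C.1.** *For every $t\ge1$,*
$$r_t\psi_t\ge\frac{r_t}6-O(q\lambda)-O\Big(\sum_{j=t-2}^tQ_j(\xi_j)\Big).$$

*Proof.* If one of the first two entries attains the maximum in (2), then $r_t\le q\lambda/4$ and we are done. Otherwise $\langle g_t,d_t\rangle=a_t$. Define
$$Z_i=\langle g_{t-i},d_t\rangle,\qquad Y_i=Z_i-\beta Z_{i+1},\qquad n_t=\sum_{j=t-2}^t\|\xi_j\|_j .$$
By (10), $Y_i=\langle q\nabla_{t-i}+\xi_{t-i},d_t\rangle$. By (7) and (8), both $Y_1$ and $Y_2$ differ from $Y_0=a_t-\beta Z_1$ by $O(c\lambda+n_t)$. Since $Z_1-\beta^2Z_3=Y_1+\beta Y_2$, we get
$$(1+\beta+\beta^2)Z_1\ge(1+\beta)a_t+\beta^2Z_3-O(c\lambda+n_t).$$
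Moreover $|Z_3|\le(1+O(c))\alpha^{-3}a_t$ and $\beta\le\alpha^3$. As $\lambda\le a_t$, the right side is at least $(1-O(c))a_t-Cn_t$ for an absolute constant $C$.

If $Cn_t\le a_t/8$, then $Z_1\ge a_t/4$, and so $\psi_t=Z_1/a_{t-1}\ge\alpha/4>1/6$. Otherwise
$$r_t\le a_t\le64C^2n_t^2/a_t=O\Big(\sum_{j=t-2}^tQ_j(\xi_j)\Big).$$
The claim holds in both cases. ∎

### C.2 The Energy Inequality

**Lemma C.2.** $\ \sum_{t=0}^T\mathbb Ea_t=O(\lambda T)$ *and* $\sum_{t=1}^TV_t=O(q\lambda T)$.

*Proof.* We bound the expectation of
$$W=\sum_{t=1}^T\langle g_t-\beta g_{t-1},\,d_t+d_{t-1}\rangle=\sum_{t=1}^T\langle q\nabla_t+\xi_t,\,d_t+d_{t-1}\rangle$$
from both sides.

*Step 1: the lower bound.* Let $k_t=\langle g_t,d_t\rangle\in[0,a_t]$ and $\omega_t=\langle w_t,d_{t-1}\rangle-\psi_t$. The $t$-th summand of $W$ is exactly
$$k_t-\beta k_{t-1}+\Big(r_t+\frac{3q}4a_{t-1}\Big)\psi_t+a_t\omega_t .\tag{13}$$
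Lemma B.1(3) gives $\|w_t\|_t,\|d_t\|_{t,*}\le(1+O(c))\sqrt{k_t/a_t}$. Since $a_{t-1}/a_t\le4/3$,
$$a_{t-1}|\psi_t|\le(1+O(c))\sqrt{\tfrac43k_{t-1}k_t}\le\tfrac23(k_{t-1}+k_t).$$
Hence (13) is at least $(1-q/2)(k_t-k_{t-1})+r_t\psi_t-a_t|\omega_t|$.

Replacing $d_j$ by $P_jw_j$ for $j=t-1,t$ turns $\omega_t$ into $\langle w_t,(P_{t-1}-P_t)w_{t-1}\rangle$. Therefore $|\omega_t|=O(cq+e_t+e_{t-1})$. The errors may be correlated with $a_t$, so for $t\ge2$ we use
$$a_t(e_t+e_{t-1})\le a_{t-2}(e_t+e_{t-1})+O(c)(r_t+r_{t-1}).$$
The first term on the right has mean $O(cq)\mathbb Ea_{t-2}$. For $t=1$ the left side is $O(c)(a_0+r_1)$. By (9), it follows that $\sum_t\mathbb E[a_t|\omega_t|]=O(c)\mathbb E[S+a_0]$.

Now sum over $t$ and apply Lemmas C.1 and B.2:
$$\mathbb EW\ge\big(\tfrac16-O(c)\big)\mathbb ES-O(\mathbb Ea_0+q\lambda T).\tag{14}$$

*Step 2: the gradient part.* Sum the first inequality of Lemma A.1 along $x_0,\dots,x_{T+1}$. This gives
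$$\frac h2\sum_{t=1}^T\langle\nabla_t,d_t+d_{t-1}\rangle\le F(x_0)+h\|\nabla_0\|-\Big(F(x_{T+1})+\frac h2\langle\nabla_{T+1},d_T\rangle\Big)+O(\rho h^3T).$$
By Lemma B.1(1), the expression in parentheses is at least $F(x_{T+1}+\frac h2d_T)-O(\Lambda h^2)\ge\inf F-O(\Lambda h^2)$. Multiplying by $2q/h$ and using (4),
$$\sum_{t=1}^T\langle q\nabla_t,d_t+d_{t-1}\rangle\le\frac{2q\Delta}h+O(\|\nabla_0\|+\lambda+q\lambda T).\tag{15}$$

*Step 3: the noise part.* We have $\mathbb E\langle\xi_t,d_{t-1}\rangle=0$. The map
$$\Pi(g)=\frac{g}{\max\{\lambda,\ \alpha a_{t-1},\ \|g\|_t\}}$$
is determined by $\mathcal F_{t-1}$. It is a rescaled projection onto a ball, hence $1/(\alpha a_{t-1})$-Lipschitz in $\|\cdot\|_t$. By Lemma B.1(3), $\|d_t-P_t\Pi(g_t)\|_{t,*}=O(e_t)$.

Since $g_t-\xi_t$ is determined by $\mathcal F_{t-1}$, we have $\mathbb E\langle\xi_t,P_t\Pi(g_t-\xi_t)\rangle=0$. Consequently
$$\mathbb E\langle\xi_t,d_t\rangle\le O(V_t)+O(cq)\,\mathbb E\|\xi_t\|_t\le O(V_t)+O(cq)\,\mathbb Ea_{t-1},$$
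where the last step uses $2\|v\|_t\le a_{t-1}+Q_t(v)$. By (9) and Lemma B.2,
$$\sum_{t=1}^T\mathbb E\langle\xi_t,d_t+d_{t-1}\rangle\le O(q\lambda T)+O(c)\,\mathbb E[S+a_0].\tag{16}$$

*Step 4: conclusion.* We have $\mathbb Ea_0=O(\lambda+\|\nabla_0\|)$. For small $c$, inequalities (14)–(16) give
$$\mathbb E[S+a_0]=O\big(q\Delta/h+\|\nabla_0\|+\lambda+q\lambda T\big)=O(q\lambda T),$$
by the choice of $T$. Apply (9) and Lemma B.2 once more. ∎

### C.3 Proof of Theorem 4.4

Put $\pi_j=q\beta^{t-j}$ for all integers $j\le t$. Then $\bar x_t=\sum_j\pi_jx_j$ and $g_t=\sum_j\pi_j\nabla_j+\zeta_t$, where $\zeta_0=g_0-\nabla_0$ and $\zeta_t=\beta\zeta_{t-1}+\xi_t$. Lemma A.1 with $x=x_t$, together with (7) and (4), gives
$$\|g_t-\zeta_t-\nabla F(\bar x_t)\|\le4\rho h^2/q^2\le4\lambda .\tag{17}$$

By (11) and $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$,
$$\mathbb EQ_t(\zeta_t)\le(1-q/2)\,\mathbb EQ_{t-1}(\zeta_{t-1})+V_t,\qquad \mathbb EQ_0(\zeta_0)\le2\lambda .$$
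Lemma C.2 and $T\ge1/q$ imply $\sum_{t=1}^T\mathbb EQ_t(\zeta_t)=O(\lambda T)$. Since $2\|\zeta_t\|_t\le a_{t-1}+Q_t(\zeta_t)$ and $\|g_t\|_t\le2a_t$, inequality (17) yields
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar x_t)\|_t=O(\lambda).\tag{18}$$
For $K=1$ we have $P_t=I$, so (18) already bounds the gradient at $\bar x$.

In general, $\rho\|\bar x_t-x_t\|\le2\rho h/q\le2c\Lambda$, so $P(\bar x_t)\asymp P_t$. The final sweep has mean error at most $\lambda$ by (5). Therefore
$$N=\|\hat g\|_{P(\bar x)}+\|\hat g-\nabla F(\bar x)\|$$
has mean $O(\lambda)$. For the correction $y=y^{(m)}$, Taylor's theorem, Lemma B.1(4) and (4) give
$$\|\nabla F(\bar x-y)\|\le\|\nabla F(\bar x)-\hat g\|+\|\hat g-H_m(\bar x)y\|+\delta\|y\|+\frac\rho2\|y\|^2=O\Big(N+\frac{N^2}\lambda\Big).$$
By Markov's inequality, this is $O(\lambda)=O(c\sqrt\epsilon)$ with probability at least $9/10$. It is at most $\sqrt\epsilon$ once $c$ is small enough.

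The algorithm uses $2T+2$ rounds and two sweeps, and $\Delta/(h\lambda)=\Gamma\Delta/(c^4\epsilon)$. This gives the stated count. ∎

### C.4 Proofs of the Corollaries

For Corollary 4.5, substitute $\Lambda_0\le4L$ and $\delta_*\le2L$ into (3).

For Corollary 4.6, we have $\Lambda_0\le2\delta$ and $A\ge M^{3/4}\ge\sqrt M/c$, so $\delta_*=\delta$. The choice of $A$ gives $q^2\ge M^{-1/2}$ and $q^2\delta\ge\rho^{1/2}\epsilon^{1/4}$. Each of the last two terms of (3) is thus at most $q\delta$, and
$$\Gamma\le4q\delta\le8\max\{\delta M^{-1/4},\ \delta^{1/2}\rho^{1/4}\epsilon^{1/8}\}.$$
Theorem 4.4 completes the proof. ∎
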